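# Decision Trees: Equivalence in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two decision trees are equivalent if they classify every instance in the same way. Zantema showed that this can be decided in time essentially the product of their sizes. We give a deterministic algorithm that needs only $O(n\cdot m^{0.416})$ steps for trees with $n$ and $m\le n$ leaves. For trees of equal size the exponent thus drops from $2$ to $1.416$. Nothing is assumed about the depth of the trees or the number of attributes.

For trees with numeric threshold splits, and for sums of such trees, we obtain the exponent $1.71$. In contrast, deciding whether one decision tree implies another takes essentially quadratic time under the strong exponential time hypothesis.

## 1 Introduction

One boolean function usually has many decision trees. Anyone who simplifies a tree, or removes duplicates from a collection of trees, therefore needs a test for equivalence. The main theorem of Zantema [14, Theorem 6] provides such a test. Apart from a preliminary cleaning of the trees, it takes $O(nm)$ steps on trees with $n$ and $m$ leaves. Related procedures are due to Cockett [2] and to Marques-Silva and Ignatiev [9]. The recent algorithm of McTavish, Donnelly, Seltzer and Rudin [10] also covers numeric attributes, again in $O(nm)$ steps.

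In effect these algorithms inspect the pairs of leaves that are reached by a common instance, and there can be many such pairs. As an example, take the function that checks whether two strings $y,z$ of $k$ bits are equal. One tree reads all of $y$ and then reads $z$ up to the first mismatch. A second tree does the same with $y$ and $z$ exchanged. Both have $(k+1)2^k$ leaves, but each of the $4^k$ instances reaches its own pair of leaves.

If random bits and a small probability of error are allowed, a linear number of field operations suffices, by the method of Blum, Chandra and Wegman [1]. Our subject is deterministic algorithms, for which we know of no earlier bound $O(n^{2-\varepsilon})$ for arbitrary trees. Throughout we write

$$\beta=\log_2\tfrac43=0.4150\ldots,\qquad \gamma=\frac1{1-\beta}=\frac{\log 2}{\log (3/2)}=1.7095\ldots$$

Our main result, Theorem 5, is that equivalence can be decided deterministically in

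$$O\big(n\,m^{\beta}\log^{O(1)}(2m)\big)$$

steps. Even for complete trees this improves on the bound of roughly $n^{\log_23}\approx n^{1.585}$ that one gets by expanding both trees into polynomials.

The idea is to write the difference of the two trees as a signed sum of conjunctions, and to split this sum along the smaller tree. At every node, the fact that the difference has to vanish in one branch is used to shorten its description in the other branch. At a leaf the difference has constant sign, so it is enough to compute its average. Long paths in the trees make the splitting itself expensive. We deal with them by showing that a vanishing sum falls apart into vanishing clusters of similar conjunctions.

Several ingredients come from elsewhere.

- Our three ways of splitting are the Shannon expansion and the two Davio expansions, as used in Kronecker decision diagrams [3]. Choosing the rarest of the symbols $0,1,*$ is a folklore device, known for instance from the task *Snake Escaping* of the 2018 Japanese Olympiad in Informatics.
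- Filmus et al. [4], building on Raz and Shpilka [12], test in polynomial time whether a sum of conjunctions vanishes. The preprint [6, Lemma 3.1] shows that such an identity has a derivation of polynomial size from the relations $p+\bar p=1$. For binary attributes the recursion in our Lemma 2 yields a derivation of this kind, and we do not claim that recursion as new. By itself it gives only the exponent $\gamma$.
- Our clustering derandomizes coordinate sampling [8], in the spirit of [7], using the polynomial set system of [11].

The main contributions are the use of signs to reach the exponent $1+\beta$, and the clustering that preserves this exponent at unbounded depth.

Section 2 fixes notation, and Section 3 studies vanishing sums. The main algorithm is in Section 4. Section 5 compares equivalence with implication.

## 2 Basic definitions

We write $1$ for true and $0$ for false. An *instance* $x$ assigns $0$ or $1$ to every attribute. A *decision tree* is a leaf $0$ or $1$, or has the form $p(T_1,T_0)$ for an attribute $p$ and decision trees $T_1,T_0$. Its value is given by $\phi(b,x)=b$ for a leaf $b$, and $\phi(p(T_1,T_0),x)=\phi(T_{x(p)},x)$. We write $T\simeq U$ if $\phi(T,x)=\phi(U,x)$ for all $x$. The number of leaves of $T$ is denoted by $|T|$.

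Nominal attributes reduce to binary ones. An attribute with $k$ values is replaced everywhere by one fixed binary tree with $k$ leaves whose nodes carry distinct fresh attributes. This preserves equivalence and the numbers of leaves.

Steps are counted on a random access machine with words of logarithmic length. Attributes are numbered consecutively, so they can index an array. As in [14], a tree is *clean* if no path tests an attribute twice. A depth-first traversal that keeps the current path in an array cleans a tree in linear time. In the same way a tree can be restricted, in linear time, to a partial assignment held in an array.

A *cube* $a$ assigns one of the symbols $0,1,*$ to every attribute. Its indicator $[a]$ is $1$ on the instances that agree with $a$ wherever $a(p)\ne *$, and $0$ elsewhere. Every path in a clean tree defines a cube. The *distance* $\mathsf{dist}(a,a')$ is the number of attributes $p$ with $a(p)\neq a'(p)$. To *erase* $p$ is to replace $a(p)$ by $*$.

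A *term* is a cube with an integer coefficient. A *sum* $S$ is a list of terms $(c_i,a_i)$, repetitions allowed. It has length $|S|$ and represents the function

$$f_S=\sum_i c_i[a_i].$$

We say that $S$ *vanishes* if $f_S$ is identically zero. For a function $f$ we write $f|_{p=b}$ for the function that sets $x(p)$ to $b$ and then applies $f$.

**Storing cubes.** Let $N=2^L$, with $L\geq1$, bound both the number of attributes and the lengths of the sums under consideration. The notation $\tilde O$ hides factors polynomial in $L$.

A cube is stored as a complete binary tree of height $L$ with its symbols at the leaves. We use the standard technique of maximal sharing: equal subtrees of all cubes are stored only once, by means of a balanced search tree keyed by pairs of child pointers. Thus equal cubes have equal pointers. Every node also records how many symbols below it differ from $*$. In $\tilde O(1)$ steps we can then

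- create the cube consisting of $*$ only, or read a symbol of a cube;
- create a copy of a cube with one symbol changed;
- find the first attribute on which two cubes differ, and so compare them lexicographically.

By descending only into pairs of distinct pointers, we can list all differences between $a$ and $a'$ in $\tilde O(1+\mathsf{dist}(a,a'))$ steps. The cubes of all leaves of a clean tree are created with one change per edge. From now on all sums are assumed to be stored in this way.

**Erasing lazily.** It may be too expensive to erase an attribute in all terms of a sum. It is enough to give it the *same* symbol in all terms. This multiplies all terms by one nonzero indicator that depends on erased attributes only. Distances are unaffected, and so is the vanishing of any subsum or of its average.

## 3 Vanishing sums

We first show that parts of a sum that are far apart cannot cancel each other. The proof is a variant of the usual substitution argument for lower bounds on sums of products.

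**Lemma 1.** *Let a vanishing sum of at most $N$ terms be partitioned into $X$ and $Y$. If every cube of $X$ has distance more than $2L$ from every cube of $Y$, then $X$ and $Y$ both vanish.*

*Proof.* Suppose that $f_X=-f_Y\neq0$. Summing over pairs of terms, put

$$W(X,Y)=\sum_{a\in X,\ a'\in Y}2^{-\mathsf{dist}(a,a')}.$$

By assumption $W(X,Y)<1$. For an attribute $p$ consider the three linear operations

$$f\mapsto f|_{p=0},\qquad f\mapsto f|_{p=1},\qquad f\mapsto f|_{p=1}-f|_{p=0}.$$

They delete the terms whose symbol at $p$ is $1$, $0$ and $*$, respectively. In all other terms they erase $p$ and possibly change the sign. A function that is mapped to zero by two of them is zero. So we can select two operations that both keep $f_X$ nonzero.

A pair with $a(p)=a'(p)$ keeps its distance whenever it survives an operation. A pair with $a(p)\neq a'(p)$ survives at most one of the operations, and its contribution to $W$ then doubles. Hence the two new values of $W$ add up to at most $2W(X,Y)$. One of the selected operations therefore preserves both $f_X=-f_Y\ne0$ and $W<1$.

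Do this for all attributes in turn. At the end $X$ and $Y$ are nonempty and all distances are zero, so $W\geq1$. This is a contradiction. □

Next we give a test for arbitrary sums, which the main algorithm will apply to short sums only. It works in a more general setting. Let attribute $p$ range over $\{0,\dots,k_p-1\}$. A *box* assigns to each $p$ an interval $[i,j)$ with $0\le i<j\le k_p$. Cubes are the boxes with all $k_p=2$. Boxes are stored like cubes, with intervals as symbols and the full interval in the role of $*$. Coefficients and endpoints are assumed to have $O(L)$ bits.

**Lemma 2.** *Whether a sum of $s\le N$ boxes vanishes can be decided in $\tilde O(s^\gamma)$ steps.*

*Proof.* If all boxes are equal, add the coefficients. Otherwise let $p$ be the first attribute on which they do not all agree. Extend the represented function $f$ by zero to $p=-1$ and $p=k_p$.

For $0\le v\le k_p$, the jump $f|_{p=v}-f|_{p=v-1}$ is represented by a sum $J_v$. It consists of the terms whose interval at $p$ has left endpoint $v$ and the negated terms whose interval has right endpoint $v$, all with $p$ erased. The function $f$ is zero if and only if all jumps are zero. Since the jumps add up to zero, any one of them may be left out. We leave out a longest sum $J_w$ and test the other nonempty sums recursively.

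We claim that

$$\sum_{v\ne w}|J_v|^\gamma\le s^\gamma. \tag{1}$$

Put $y=|J_w|/s\le1$. Every term has two endpoints, so the numbers $|J_v|/s$ with $v\neq w$ add up to $2-y$, and each is at most $y$.

- If $y\le\frac23$, their $\gamma$-th powers add up to at most $(2-y)y^{\gamma-1}$. This expression increases on $[0,\frac23]$ and ends at $2(\frac23)^\gamma=1$.
- If $y\geq\frac23$, by convexity they add up to at most $y^\gamma+(2-2y)^\gamma$. This expression is convex and equals $1$ at $y=\frac23$ and at $y=1$.

This proves (1).

A call first sorts its terms lexicographically into a balanced search tree with subtree counts. The first and last terms determine $p$. The terms with a given interval at $p$ form a contiguous *class*. By inspecting the class of the median we find out, in $\tilde O(1)$ steps, whether some class has more than $3s/4$ terms.

If there is no such class, we build all nonempty $J_v$ with $v\ne w$ and make a new call for each. Their total length is at least $s$. The terms contributing to both $J_v$ and $J_w$ lie in one class, so $2|J_v|\le|J_v|+|J_w|\le 7s/4$.

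Otherwise let $[i,j)$ be the interval of the large class, and remove the $e$ other terms, where $1\le e<s/4$. Now $w\in\{i,j\}$. Let $w'$ be the other element of $\{i,j\}$. We make new calls for the nonempty $J_v$ with $v\notin\{i,j\}$. Each has length at most $e$, and their total length is at least $e$. The sum $J_{w'}$ is formed in place, up to a common sign. To do so we leave the large class untouched, and reinsert the removed terms having endpoint $w'$, with the appropriate signs and with the interval $[i,j)$ at $p$. The current call then continues with this sum.

In both cases the work is $\tilde O(1)$ per term passed to a new call, and a new call has at most $7/8$ of the length of its parent. So calls are nested to depth $O(L)$. By (1), the $\gamma$-th powers of the lengths of the calls at any one depth add up to at most $s^\gamma$. Hence so do the lengths themselves. □

This already settles numeric attributes. Consider trees whose nodes compare a real attribute with a threshold and whose leaves carry integers. An *additive ensemble* is a list of such trees, and its value is the sum of their values.

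**Theorem 3.** *Let two additive ensembles have $n$ leaves in total, with leaf values and thresholds of $O(\log n)$ bits. Whether they have the same value on every instance can be decided deterministically in $O(n^\gamma\log^{O(1)}n)$ steps, hence in $O(n^{1.71})$ steps.*

*Proof.* Sort the thresholds of each attribute and number the cells between them. Every reachable leaf then defines a box, and a traversal creates these boxes with one change per edge. Take the leaf values as coefficients, negate those of the second ensemble, and apply Lemma 2. □

We return to cubes. To exploit Lemma 1 we have to find the distant parts of a sum quickly.

**Lemma 4.** *A sum of $s\le N$ terms can be partitioned in $\tilde O(s)$ steps into lists, called* clusters, *such that*

(a) *cubes in different clusters have distance more than $2L$;*

(b) *in every cluster $C$, the distances between consecutive cubes add up to $O(L^4|C|)$.*

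*Proof.* Fix a prime $q$ with $1728L^4\le q\le3456L^4$, and put $h=q^2/(12L)$. Use the $L$ binary digits of an attribute $p$ as the coefficients of a polynomial $g_p$ over $\mathbb F_q$. For $u,v\in\mathbb F_q$, call $\{p: g_p(u)=v\}$ a *block*. There are $q^2$ blocks, indexed by the pairs $(u,v)$. Every attribute lies in $q$ blocks, and two attributes share fewer than $L$ blocks.

The *pattern* of a cube on a block is obtained by erasing all attributes outside the block. We extend the storage of Section 2 so that every cube carries pointers to its $q^2$ patterns. Changing a symbol still takes $\tilde O(1)$ steps, and patterns are compared by comparing pointers.

Let $\delta(a,a')$ be the number of blocks on which $a$ and $a'$ have different patterns. This is the Hamming distance between their lists of patterns. Clearly

$$\mathsf{dist}(a,a')\le2L\ \Longrightarrow\ \delta(a,a')\le 2Lq\le h. \tag{2}$$

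Any $k=\lceil q/L\rceil$ attributes together meet at least $kq-\binom k2L\geq kq/2\geq6h$ blocks. Hence

$$\delta(a,a')<6h\ \Longrightarrow\ \mathsf{dist}(a,a')\le q. \tag{3}$$

We build a graph on the terms in $2Lq+1$ rounds. At the start of each round all terms are *active* and form a single group. The following step is repeated until no term is active.

1. For each group, form a *centre* $z$ by choosing on every block a most frequent pattern of the group.
2. In each group, connect the members with $\delta(a,z)<3h$ by a path of edges. Then deactivate the members with $\delta(a,z)<2h$ and remove them from the group.
3. Choose a block that has not been used in this or any earlier round, and subdivide all groups according to the patterns on it. Choose it so that the sum $\Phi$ of the squared sizes of the new groups is minimal.

Suppose that at most $h$ blocks have been used so far. A term that stays active differs from its centre on at least $h$ unused blocks, which is at least a fraction $1/(12L)$ of the unused blocks. On such a block, at most half of its old group shares its pattern. Now $\Phi$ is the sum, over the active terms, of the sizes of their groups. Averaging over the unused blocks shows that the step multiplies $\Phi$ by at most $1-1/(24L)$.

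A round starts with $\Phi\le4^L$, so it ends within $48L^2$ steps. Consequently the number of used blocks never exceeds

$$(2Lq+1)\cdot48L^2\le144L^3q\le h,$$

which justifies the supposition by induction. Each step can be done by sorting the terms once or twice for every block. So the graph is built in $\tilde O(s)$ steps.

Let $\mathsf{dist}(a,a')\le2L$. The rounds use disjoint sets of blocks, so by (2) some round uses only blocks on which $a$ and $a'$ agree. In that round they stay in one group until one of them is deactivated. At that moment one has $\delta$-distance less than $2h$ from the centre, and by (2) the other has $\delta$-distance less than $3h$. So they become connected. Thus the connected components satisfy (a).

By (3), every edge joins cubes at distance at most $q$. List each component $C$ in preorder of a spanning tree. By the triangle inequality, consecutive distances add up to at most $2q|C|$. This gives (b). □

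## 4 Deciding equivalence

The difference of two decision trees has a property that general sums lack: its sign is predicted by either tree. We say that a function $f$ *fits* a tree $G$ if

$$f(x)\geq0\ \text{ whenever }\phi(G,x)=1,\qquad f(x)\le0\ \text{ whenever }\phi(G,x)=0.$$

In particular $\phi(T,-)-\phi(U,-)$ fits $T$. Our algorithm decides whether a sum vanishes, given a clean tree $G$ that its function fits. All coefficients in this section are $\pm1$.

We need one auxiliary operation. Given $S$ and $p$, divide the terms into three classes according to their symbol at $p$. Let $S_0,S_1,S_*$ be these classes after erasing $p$. The pair $\mathsf{split}(S,p)=(R_0,R_1)$ is defined by the following table, with ties broken arbitrarily. Here $+$ concatenates two lists, and $-$ also negates the second one.

| shortest class | $R_0$ | $R_1$ |
|---|---|---|
| $S_*$ | $S_0+S_*$ | $S_1+S_*$ |
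| $S_0$ | $S_0+S_*$ | $S_1-S_0$ |
| $S_1$ | $S_0-S_1$ | $S_1+S_*$ |

The shortest class occurs in both sums. Each of the other two classes occurs in exactly one of them, with its signs unchanged.

```
function test(S, G):
  j := ⌈log₂ |G|⌉;
  partition S into clusters by Lemma 4;
  for every cluster C with |C| ≤ (3/2)^j do
      begin
      if C does not vanish (Lemma 2) then return NO;
      remove C from S
      end;
  if S is empty then return YES;
  while G has the form p(G₁, G₀) do
      begin
      (R₀, R₁) := split(S, p);
      choose b with |G_b| ≤ |G_(1−b)|;
      if test(R_b, G_b) = NO then return NO;
      (S, G) := (R_(1−b), G_(1−b))
      end;
  if the average of f_S is 0 then return YES else return NO
```

**Theorem 5.** *There is a constant $c$ such that, for decision trees $T$ and $U$ with $|T|=m\le n=|U|$, it can be decided deterministically whether $T\simeq U$ in*

$$O\big(n\,m^{\beta}\log^c(2m)\big)$$

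*steps, where $\beta=\log_2\frac43$. In particular $O(n\,m^{0.416})$ steps suffice.*

For clean trees of comparable size the algorithm is a single call $\mathsf{test}(S,T)$, where $S$ consists of the $1$-leaves of $T$ with coefficient $+1$ and the $1$-leaves of $U$ with coefficient $-1$. In general we first cut $U$ into pieces of size $O(m)$.

We prepare the proof with three lemmas. The first one explains the exponent.

**Lemma 6.** *Let $(R_0,R_1)=\mathsf{split}(S,p)$, and let $t=t_0+t_1$ with $t_0,t_1>0$. Then*

$$|R_0|\,t_0^\beta+|R_1|\,t_1^\beta\le|S|\,t^\beta.$$

*Proof.* Let $d$ be the length of the shortest class. Then $|R_0|=2d+e_0$, $|R_1|=2d+e_1$ and $|S|=3d+e_0+e_1$ for some $e_0,e_1\geq0$. By concavity,

$$t_0^\beta+t_1^\beta\le2(t/2)^\beta=\tfrac32t^\beta.$$

So the left hand side is at most $3d\,t^\beta+e_0t^\beta+e_1t^\beta$. □

The second lemma gives correctness. Some care is needed, since a sum produced by $\mathsf{split}$ need not fit its subtree.

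**Lemma 7.** *Let $G$ be clean and $|S|\le N$. If $S$ vanishes, then $\mathsf{test}(S,G)$ returns YES. If $f_S$ fits $G$ and $\mathsf{test}(S,G)$ returns YES, then $S$ vanishes.*

*Proof.* The sum $S_b+S_*$ represents $f_S|_{p=b}$. So in every row of the table there is an $i\in\{0,1\}$ such that

$$f_{R_i}=f_S|_{p=i},\qquad f_{R_{1-i}}\in\big\{\,f_S|_{p=1-i},\ \ f_S|_{p=1-i}-f_S|_{p=i}\,\big\}. \tag{4}$$

Also $|R_0|,|R_1|\le|S|$, so all sums that occur have length at most $N$.

Suppose that $S$ vanishes. By Lemmas 1 and 4(a) every cluster vanishes, and hence so does the sum that remains after the removals. By (4), splitting a vanishing sum gives two vanishing sums. Induction on $|G|$ shows that NO is never returned.

For the second assertion, note that a run returning YES removes only vanishing clusters, which leaves $f_S$ unchanged. It therefore suffices to prove the following. If $(S,G)$ is a state at the start of a call or at the head of the while loop, the call goes on to return YES, and $f_S$ fits $G$, then $f_S=0$. This is clear if the call stops with an empty sum. Otherwise we use induction on $|G|$.

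If $G$ is a leaf, then $f_S$ is everywhere nonnegative or everywhere nonpositive. Its average is zero, so it is zero.

Let $G=p(G_1,G_0)$. Both $(R_0,G_0)$ and $(R_1,G_1)$ lead to YES, one in a recursive call and the other in the remainder of the loop. As $G$ is clean, $f_S|_{p=b}$ fits $G_b$ for $b=0,1$. Take $i$ as in (4). The induction hypothesis for $(R_i,G_i)$ gives $f_S|_{p=i}=0$. But then both alternatives in (4) say that $f_{R_{1-i}}=f_S|_{p=1-i}$. This function fits $G_{1-i}$, so it is zero by the induction hypothesis as well. □

The third lemma bounds the running time. The loop may run almost $|G|$ times, so we cannot afford to scan $S$ in every iteration. The clusters allow us to avoid this.

**Lemma 8.** *Let $G$ be clean, with the sizes of its subtrees precomputed. If $1\le s=|S|\le N$ and $t=|G|\le N$, then $\mathsf{test}(S,G)$ can be executed in $\tilde O(s\,t^\beta)$ steps.*

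*Proof.* Let $(S^{(1)},G^{(1)}),(S^{(2)},G^{(2)}),\dots$ be the arguments of the calls made directly by this call. Repeated use of Lemma 6 gives

$$\sum_i|S^{(i)}|\,|G^{(i)}|^\beta\le s\,t^\beta. \tag{5}$$

We first bound the work outside these calls.

*Small clusters.* Clustering takes $\tilde O(s)$ steps. Since $(3/2)^j=(2^j)^{1/\gamma}$, we have

$$t^{1/\gamma}\le(3/2)^j\le(2t)^{1/\gamma}.$$

A cluster $C$ handed to Lemma 2 therefore satisfies $|C|^\gamma\le|C|(2t)^{1-1/\gamma}=|C|(2t)^\beta$. All these clusters together cost $\tilde O(s\,t^\beta)$. The number $k$ of remaining clusters is at most $s/t^{1/\gamma}$, so

$$kt\le s\,t^\beta. \tag{6}$$

*Preparing the loop.* Concatenate the remaining clusters into one list of cubes $a_1,a_2,\dots$. For an attribute $p$, cut this list at the boundaries between clusters, and inside clusters wherever $a_i(p)\ne a_{i+1}(p)$. Call the resulting intervals the *$p$-runs*. The symbol at $p$ is constant on each $p$-run.

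By Lemma 4(b) there are $\tilde O(s)$ cuts inside clusters, counted over all attributes together. We find them in $\tilde O(s)$ steps by listing the differences of consecutive cubes, and store them in a search tree by attribute. The cluster boundaries are stored once.

The loop treats fewer than $t$ attributes, and these are distinct because $G$ is clean. By (6), the total number of their runs is at most

$$kt+\tilde O(s)=\tilde O(s\,t^\beta). \tag{7}$$

*The loop.* Each current term descends from its own $a_i$ and agrees with $a_i$ on all attributes not yet treated. We keep the current terms in a balanced search tree ordered by $i$, with subtree counts. To split on $p$, we count the current terms in every $p$-run. This gives the lengths of the three classes. It also lets us list any class in $\tilde O(1)$ steps per run and per term listed.

We list only the two classes that make up $R_b$, and build $R_b$ explicitly. The sum $R_{1-b}$ is formed in place, with $p$ erased lazily. The class that occurs only in $R_b$ is deleted. The class that occurs only in $R_{1-b}$ is left untouched. The terms of the shortest class receive at $p$ the symbol of the untouched class, and are negated if the table says so.

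An iteration thus costs $\tilde O(1)$ per $p$-run and per term of $R_b$. By (5) and (7), the whole loop costs $\tilde O(s\,t^\beta)$. A call on an empty sum returns at once and is charged to the iteration that makes it.

*The average.* The average of $f_S$ is $\sum_i c_i2^{-e_i}$, where $e_i$ is the number of symbols other than $*$ in the $i$-th cube. Process the distinct exponents in decreasing order, adding their coefficients to an integer $z$ that is initially $0$. When passing from exponent $e$ to the next exponent $e'$, divide $z$ by $2^{e-e'}$. The average is zero if and only if all these divisions are exact and the final $z$ is zero. Since $|z|\le s$ throughout, a nonzero $z$ fails at once if $e-e'>L$. So no long numbers arise, and this takes $\tilde O(s)$ steps.

The work of the call itself is therefore $\tilde O(s\,t^\beta)$. By (5), the same bound holds for all calls at any one depth of the recursion together. Every recursive call at least halves $|G|$, so there are at most $L+1$ depths. □

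*Proof of Theorem 5.* Clean both trees in $O(n)$ steps. This does not increase their sizes. We cut $U$ into pieces by a standard tree partition (compare [5]).

Mark nodes of $U$ from the leaves upwards as follows. The *piece* of a node $v$ is the subtree $U_v$ rooted at $v$, cut off at its topmost marked proper descendants. These descendants are the *holes* of the piece. Mark $v$ if it is the root, if its piece has at least $m$ nodes, or if its piece has two holes.

Each child contributes at most $m$ nodes and at most one hole. So every piece has at most $2m+1$ nodes and at most two holes. Every node belongs to the pieces of at most two marked nodes, so $O(n/m)$ marked nodes have a piece of at least $m$ nodes. In the tree formed by the marked nodes, those with two holes are the branching nodes. They are fewer than the leaves of that tree, and each such leaf is the root or has a piece of at least $m$ nodes. Hence $O(n/m)$ nodes are marked.

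Traverse $U$, keeping the assignment along the current path in an array. At a marked node $v$, restrict $T$ to this assignment in $O(m)$ steps, obtaining a clean tree $T_v$. For a node $u$ of the piece, let $a_u$ be the cube of the path from $v$ to $u$. Define

$$f_v=\Big(1-\sum_{u\text{ a hole}}[a_u]\Big)\,\phi(T_v,-)\;-\;\sum_{u}[a_u],$$

where the last sum ranges over the $1$-leaves of the piece that are not holes.

The function $f_v$ is zero on instances whose path in $U_v$ reaches a hole. On all other instances it equals $\phi(T_v,-)-\phi(U_v,-)$. In particular $f_v$ fits $T_v$.

We claim that $T\simeq U$ if and only if all $f_v$ are zero. If $T$ and $U$ differ on $x$, then $f_v(x)\ne0$ for the last marked node $v$ on the path of $x$ in $U$. Conversely, let $f_v(x)\neq0$. The attributes tested above $v$ occur neither in $T_v$ nor in $U_v$. Resetting them so that $x$ reaches $v$ gives an instance on which $T$ and $U$ differ.

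Only $O(m)$ attributes occur in $T_v$ and in the piece, and we renumber them in $O(m)$ steps. For a hole $u$, the product $[a_u]\,\phi(T_v,-)$ is a sum of at most $m$ cubes. They are found by starting from $a_u$ and traversing the restriction of $T_v$ to $a_u$. Thus $f_v$ is represented by a sum of $O(m)$ terms with coefficients $\pm1$, created by $O(m)$ changes of a symbol.

Apply $\mathsf{test}$ to this sum and $T_v$, with $N=O(m)$ and with fresh storage for every piece. By Lemmas 7 and 8, this decides whether $f_v=0$ in $O(m^{1+\beta}\log^c(2m))$ steps. Summing over the $O(n/m)$ marked nodes gives the bound. □

The constant $c$ is large, because of Lemma 4. For shallow trees this machinery is unnecessary. If the clustering is omitted, Lemma 7 remains true. By Lemma 6, the sums at any one level of $T$ then have total length $O(n\,m^\beta)$. So for trees of depth at most $d\geq 1$, a single call with cubes kept as plain lists of literals takes $O(d^2\,n\,m^\beta)$ steps.

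## 5 Equivalence versus implication

Say that $T$ *implies* $U$ if $\phi(T,x)\le\phi(U,x)$ for all $x$. An algorithm that inspects all pairs of leaves with a common instance decides implication as easily as equivalence. Ours does not, since $\mathsf{split}$ relies on exact cancellation. The following routine reduction indicates that this limitation is unavoidable.

**Proposition 9.** *From two sets $X,Y$ of $k$ vectors in $\{0,1\}^d$ one can construct, in $O(kd)$ steps, trees $T,U$ with at most $k(d+1)$ leaves each, such that $T$ implies $U$ if and only if no vector of $X$ is orthogonal to a vector of $Y$.*

*Proof.* Take attributes $p_1,\dots,p_d$. Both trees start with a selector tree having $k$ leaves, and all nodes of the two selectors carry distinct fresh attributes. In $T$, replace the selector leaf for $u\in X$ by a tree for $\bigwedge_{u_i=1}p_i$. In $U$, replace the selector leaf for $v\in Y$ by a tree for $\bigvee_{v_i=1}p_i$. Each of these trees needs at most $d+1$ leaves.

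Every pair $(u,v)$ can be selected. The conjunction for $u$ can be true while the disjunction for $v$ is false exactly when $u$ and $v$ have no common $1$. □

Williams [13] reduces satisfiability of a conjunctive normal form with $r$ variables and $d$ clauses to this orthogonality problem with $k=O(2^{r/2})$. An $O(n^{2-\varepsilon})$ algorithm for implication, with $0<\varepsilon<1$, would therefore decide satisfiability in $2^{(1-\varepsilon/2)r}(r+d)^{O(1)}$ steps. This would refute the strong exponential time hypothesis.

## 6 Conclusions and further research

Equivalence of arbitrary decision trees can be decided deterministically in $O(n\,m^{0.416})$ steps instead of $O(nm)$. Under the strong exponential time hypothesis it is therefore easier, by a polynomial factor, than either of the two implications of which it consists.

We do not claim that the exponent $1+\beta$ is optimal, and it remains open whether the nearly linear randomized bound can be reached deterministically. For numeric splits we proved only the exponent $\gamma$. It would be interesting to know whether the sign argument of Section 4 lowers that exponent too, when two single trees are compared.
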